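\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\start}{\mathit{start}}

\title{A Sharp Size Threshold for Regular Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In regular model checking, the configurations of a system are finite
words and its transition relation is given by a length-preserving
transducer. Extrapolation techniques try to compute the reachability set
by finding a repeated increment in a sequence of automata. In general
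this set need not be regular, and no increment need appear. We show that
both questions are governed by one quantity, the size $s(\ell)$ of the
minimal automaton of the reachable configurations of length $\ell$. The
reachability set is regular if and only if $s(\ell)=O(\ell)$, and if and
only if $s(\ell)=o(\ell\sqrt{\log\log\ell})$. In that case these minimal
automata eventually grow by repeating an increment, and extrapolating the
increment gives exactly the reachability set. The threshold is optimal:
among the systems with $s(\ell)=O(\ell\sqrt{\log\log\ell})$, some have a
nonregular reachability set, and safety is undecidable. The
characterization also applies to the transitive closure of a transducer.
We prove weaker counterparts for reachability games and for systems on
infinite words.
\end{abstract}

\section{Introduction}

Regular model checking~\cite{KMMPS97,WB98,BJNT00} describes the initial
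configurations of a system by a finite automaton $A$, and its transitions
by a finite-state transducer $T$. Its central problem is to compute an
automaton for the reachability set $T^*(A)$, or for the closure $T^*$.
Since $T$ preserves the length of words, the system is a family of finite
\emph{instances}, one for each length $\ell$. The length is typically a
number of processes, or a number of bits. Each instance can be explored
by a finite-state model checker. The difficulty is to describe all of
them at once.

Legay and Wolper~\cite{LW10}, continuing \cite{Tou01,BLW03}, approach
this problem by extrapolation. They compute a sequence of minimal
automata, look for a fixed \emph{increment} by which each automaton
exceeds the previous one, and close this increment into a loop. They then
test, by sufficient criteria, that the result is \emph{safe} (it contains
everything reachable) and \emph{precise} (it contains nothing else).
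Their experiments show that increments appear in very diverse systems,
and they propose to isolate a class of systems for which a safe and
precise extrapolation can always be computed. Behind this lies a more
basic question. Why should automata that grow slowly also grow regularly?

For arbitrary languages they do not. The language $\{a^nb^n \mid n\ge0\}$
has at most one word of each length, so its instances have automata of
linear size, and yet it is not regular. We show that this cannot happen
to a reachability set. Let $s(\ell)$ be the size of the minimal automaton
of the reachable configurations of length $\ell$. For every system with a
length-preserving transducer, exactly one of the following holds.
\begin{itemize}
\item The reachability set is regular, $s(\ell)=O(\ell)$, and the minimal
  automata of the instances eventually grow by repetition of an
  increment.
\item The reachability set is not regular, and for some $\gamma>0$ we
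  have $s(\ell)>\gamma\,\ell\sqrt{\log\log\ell}$ for infinitely many
  $\ell$.
\end{itemize}
No assumption is made on the form of the transducer or on the data that
it manipulates. The minimal automaton of an instance is an ordered
decision diagram in which no level is skipped. Thus an exact regular
description of the whole family exists precisely when the reachable sets
of its members have such diagrams of linear size.

The function $\ell\sqrt{\log\log\ell}$ is the true boundary. We construct
a system with $s(\ell)=O(\ell\sqrt{\log\log\ell})$ whose reachability set
is not regular. The same function separates decidability from
undecidability. Safety is decidable for the systems with
$s(\ell)=o(\ell\sqrt{\log\log\ell})$, and undecidable for those with
$s(\ell)=O(\ell\sqrt{\log\log\ell})$.

The proof also gives an answer to the question of Legay and Wolper,
provided that one samples the instances of the system rather than the
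powers of its transducer. Any single instance that is long enough for its
average width contains a repeated increment, and repeating it further is
always safe. If a constant $C$ with $s(\ell)\le C\ell$ is known, a
computable number of instances yields an extrapolation that is also
precise, with no test needed. If no such constant is known, the
extrapolations become precise from some point on, but no algorithm can
always tell when.

All the positive results come from the fact that a reachability set is
the \emph{least} inductive set. Each level of an automaton has a finite
summary, which records how the transducer relates the states of that
level. Two segments of equal length with the same summaries at both ends
can be exchanged without destroying inductiveness. By minimality, each of
them then accepts at least as much as the other, and so they are
identical. This rigidity forces the increment.

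The matching construction uses two ideas. The first is that a system can
hide a completed computation by making all the configurations around it
reachable. The second is a protocol that carries about $k^2$ bits across
a level with only $O(k)$ states.

\medskip\noindent
{\bf Structure of the paper.} Section~\ref{sec-background} fixes the
notation. Section~\ref{sec-increment} shows that small instances contain
an increment, and Section~\ref{sec-precise} shows when extrapolating it
is safe and precise. The characterization is proved in
Section~\ref{sec-threshold} and its optimality in
Section~\ref{sec-optimal}. Section~\ref{sec-extensions} deals with games
and infinite words. Related work and open questions are discussed in
Sections~\ref{sec-comparison} and~\ref{sec-conclusion}.

\section{Background on Systems and Automata}
\label{sec-background}

We write $[w]$ for $\{1,\dots,w\}$. Logarithms are in base $2$. The
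alphabet $\Sigma$ is finite and totally ordered, and words of equal
length are compared lexicographically. The \emph{residual} of a language
$X$ by a word $u$ is $u^{-1}X=\{v\mid uv\in X\}$.

\subsection{Regular Systems}

\begin{definition}
A \emph{system} is a triple $(\Sigma,A,T)$, where $A$ is a finite
automaton over $\Sigma$ and the \emph{transducer} $T$ is a finite
automaton over $\Sigma^2$, seen as a relation between words of equal
length. Its \emph{reachability set} is $R=T^*(L(A))$, and its
\emph{instance} of length $\ell$ is $R_\ell=R\cap\Sigma^\ell$.
\end{definition}

Both automata may be nondeterministic. Their sets of states are $Q_A$ and
$Q_T$. We write $A[u]$ and $T[u,u']$ for the sets of states that they can
reach from an initial state by reading $u$ and $(u,u')$, respectively.
Making $A$ and $T$ deterministic and $T$ reflexive, as in~\cite{LW10},
does not change $R$.

A set $X\subseteq\Sigma^\ell$ is \emph{inductive} if
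$L(A)\cap\Sigma^\ell\subseteq X$ and $T(X)\subseteq X$. Thus $R_\ell$ is
the least inductive subset of $\Sigma^\ell$. The \emph{safety problem}
asks, given a system and a regular set of bad configurations, whether $R$
avoids that set.

\begin{remark}
\label{rem-closure}
The closure $T^*$ is itself a reachability set. It belongs to the system
over $\Sigma^2$ that starts from the pairs $(x,x)$ and applies $T$ to the
second component. Every result on all systems therefore applies to $T^*$.
\end{remark}

\subsection{Diagrams}

\begin{definition}
A \emph{layer} is a map $\delta:[w]\times\Sigma\to[w']$. A \emph{diagram}
$D$ of length $\ell$ consists of layers
$\delta_i:[w_{i-1}]\times\Sigma\to[w_i]$ for $1\le i\le\ell$, where
$w_0=1$, and of a set $F\subseteq[w_\ell]$ of accepting states.
\end{definition}

A diagram is a deterministic automaton whose \emph{level} $i$ has the
states $[w_i]$. We write $D[u]$ for the state of level $|u|$ reached by
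$u$, and $L(D)=\{u\in\Sigma^\ell\mid D[u]\in F\}$. The number $w_i$ is
the \emph{width} of level $i$. The \emph{width} of $D$ is $\max_i w_i$
and its \emph{size} is $\sum_i w_i$. A sequence of consecutive layers is
a \emph{segment}. We concatenate segments like words, the set $F$ being
attached to the last one.

The \emph{canonical diagram} of $X\subseteq\Sigma^\ell$ has, at level
$i$, one state for each residual $u^{-1}X$ with $|u|=i$. These states are
numbered in the order of the least words that reach them. Any diagram for
$X$ has at least as many states at each level. The \emph{width of $X$} is
the width of its canonical diagram. By induction on the levels, a diagram
is canonical if and only if it satisfies the following conditions.
\begin{itemize}
\item In each layer, when the values $\delta(p,a)$ are listed in the
  lexicographic order of $(p,a)$, their first occurrences are
  $1,2,\dots,w'$, in this order.
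\item In each layer, the maps $\delta(p,\cdot)$ are pairwise distinct.
\item The last level has at most one accepting and at most one
  nonaccepting state.
\end{itemize}
Note that each condition involves a single layer, or the last level.

\begin{definition}
We denote by $M_\ell$ the canonical diagram of $R_\ell$, and by $s(\ell)$
its size.
\end{definition}

The number $s(\ell)$ differs by at most $\ell+1$ from the number of
states of the minimal deterministic automaton of $R_\ell$, because only
the empty residual can occur at several levels. This difference affects
none of our asymptotic statements.

\begin{example}
Let $T$ represent $(x,x+1)\cup(x,x)$ on natural numbers written in binary
with $\ell$ digits, most significant first. Then $T^*$ is the relation
$x\le y$. Each inner level of its canonical diagram has three states,
which record whether the digits read so far give $x<y$, $x=y$ or $x>y$.
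All layers other than the first and the last are equal.
\end{example}

\section{Detecting Increments}
\label{sec-increment}

We fix a system until the end of Section~\ref{sec-threshold}. We first
isolate the information about a level that is relevant to inductiveness.

\begin{definition}
\label{def-profile}
The \emph{profile} of level $i$ of a diagram $D$ is
$\pi_i=(w_i,\alpha_i,\beta_i)$, where
\begin{align*}
\alpha_i&=\{(q,D[u])\mid u\in\Sigma^i,\ q\in A[u]\},\\
\beta_i&=\{(D[u],q,D[u'])\mid u,u'\in\Sigma^i,\ q\in T[u,u']\}.
\end{align*}
\end{definition}

\begin{lemma}
\label{lem-profile}
The profile $\pi_i$ is determined by $\pi_{i-1}$ and $\delta_i$, in a way
that depends on neither $i$ nor $D$. Whether $L(D)$ is inductive is
determined by the profile of the last level and by $F$.
\end{lemma}

\begin{proof}
The set $\alpha_i$ consists of the pairs $(q',\delta_i(p,a))$ such that
$(q,p)\in\alpha_{i-1}$ and $(q,a,q')$ is a transition of $A$. The set
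$\beta_i$ consists of the triples $(\delta_i(p,a),q',\delta_i(p',a'))$
such that $(p,q,p')\in\beta_{i-1}$ and $(q,(a,a'),q')$ is a transition of
$T$.

Let $\ell$ be the length of $D$. The set $L(D)$ contains
$L(A)\cap\Sigma^\ell$ if and only if $p\in F$ for all
$(q,p)\in\alpha_\ell$ with $q$ accepting. It is closed under $T$ if and
only if $p\in F$ implies $p'\in F$ for all $(p,q,p')\in\beta_\ell$ with
$q$ accepting.
\end{proof}

The states of level $i$ of $M_\ell$ are distinct residuals, so inclusion
of residuals is a partial order $\le_i$ on $[w_i]$. We call
$(\pi_i,\le_i)$ the \emph{type} of the level. Over all the diagrams
$M_\ell$, the levels of width at most $K$ have at most
\[
N(K)=2^{cK^2}, \qquad\text{where } c=|Q_A|+|Q_T|+2,
\]
different types. The next lemma says that a segment is determined by its
length and by the types of its two ends.

\begin{lemma}
\label{lem-rigid}
Let $S$ be the segment of $M_\ell$ from level $i$ to level $i+n$, and let
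$S'$ be the segment of $M_{\ell'}$ from level $j$ to level $j+n$, where
possibly $\ell=\ell'$. If their first levels have the same type and their
last levels have the same type, then $S$ and $S'$ are the same sequence
of layers.
\end{lemma}

\begin{proof}
For a state $p$ of the first level and $y\in\Sigma^n$, let $S(p,y)$ and
$S'(p,y)$ be the states to which the two segments lead.

Let $D$ be obtained from $M_\ell$ by replacing $S$ with $S'$. The segment
$S'$ is entered with the same profile in $D$ as in $M_{\ell'}$. By
Lemma~\ref{lem-profile} it is also left with the same profile, and by
hypothesis this is the profile of level $i+n$ of $M_\ell$. Hence $D$ and
$M_\ell$ have the same last profile, and $L(D)$ is inductive. It follows
that $R_\ell\subseteq L(D)$.

Let $u\in\Sigma^i$ be a word that reaches $p$. Taking residuals by $uy$
in this inclusion gives $S(p,y)\le_{i+n}S'(p,y)$ in the order of
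$M_\ell$. Symmetrically, $S'(p,y)\le_{j+n}S(p,y)$ in the order of
$M_{\ell'}$. The two orders are equal, so $S(p,y)=S'(p,y)$ for all $p$
and $y$.

It remains to see that this map determines the layers. Let $0\le t\le n$.
Since $M_\ell$ is canonical, two pairs $(p,x)$ and $(p',x')$ with
$x,x'\in\Sigma^t$ lead to the same state of level $i+t$ if and only if
$S(p,xz)=S(p',x'z)$ for all $z\in\Sigma^{n-t}$. The states of level $i+t$
are numbered in the order of the least pairs $(p,x)$ that lead to them.
The same description holds for $S'$.
\end{proof}

\begin{definition}
A diagram of length $\ell$ is \emph{$K$-thin} if at most $\ell/100$ of
its levels have width greater than $K$.
\end{definition}

A diagram of size at most $K\ell/100$ is $K$-thin. The definition puts no
bound on the width of the exceptional levels.

\begin{definition}
An integer $d$ with $1\le d\le\ell/4$ is a \emph{period} of a diagram of
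length $\ell$ if $\delta_t=\delta_{t+d}$ and $\pi_t=\pi_{t+d}$ for every
integer $t\in[\ell/4,3\ell/4]$. For any such $t$, the segment
$\delta_{t+1}\cdots\delta_{t+d}$ is called an \emph{increment}.
\end{definition}

A diagram with a period thus consists of a head, a repeated increment,
and a tail.

\begin{proposition}
\label{prop-period}
If $M_\ell$ is $K$-thin and $\ell\ge10N(K)^2$, then $M_\ell$ has a period
$d\le3N(K)^2$.
\end{proposition}

\begin{proof}
Let $N=N(K)$ and $n=\lfloor3\ell/4\rfloor$. Consider the integers $i$
with $0\le i<\ell/4$. For at least $\ell/4-2\ell/100\ge\ell/5$ of them,
both level $i$ and level $i+n$ have width at most $K$. Hence at least
$\ell/(5N^2)\ge2$ of them give the same pair of types at these two
levels. These integers are separated by at least $\ell/(10N^2)$ gaps, of
total length less than $\ell/4$. So two of them, $i$ and $i+d$, satisfy
$1\le d\le3N^2$, and clearly $d<\ell/4$.

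By Lemma~\ref{lem-rigid}, the segments of length $n$ that start at levels
$i$ and $i+d$ are equal. That is, $\delta_t=\delta_{t+d}$ for
$i<t\le i+n$. Since $\pi_i=\pi_{i+d}$, Lemma~\ref{lem-profile} gives
$\pi_t=\pi_{t+d}$ for the same values of $t$. These include all the
integers of $[\ell/4,3\ell/4]$.
\end{proof}

\section{Safety and Preciseness}
\label{sec-precise}

\begin{definition}
Let $D$ be a diagram of length $\ell$ with a chosen period $d$, and let
$n\ge0$ be a multiple of $d$. The \emph{extrapolation} $D^{+n}$ is
obtained by inserting, at a level $t\in[\ell/4,3\ell/4]$, $n/d$ further
copies of the increment $\delta_{t+1}\cdots\delta_{t+d}$.
\end{definition}

The result does not depend on $t$, since we are only lengthening a
periodic stretch of layers by $n$.

\begin{proposition}
\label{prop-safe}
Let $d$ be a period of $M_\ell$, and let $n$ and $n'$ be multiples of
$d$. Then $L(M_\ell^{+n})$ is inductive, and hence contains $R_{\ell+n}$.
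Moreover $M_\ell^{+n}$ is canonical, has the same width as $M_\ell$, has
period $d$, and satisfies $(M_\ell^{+n})^{+n'}=M_\ell^{+(n+n')}$.
\end{proposition}

\begin{proof}
The increment transforms the profile $\pi_t$ into $\pi_{t+d}=\pi_t$.
Inserting copies of it therefore leaves the last profile unchanged, and
Lemma~\ref{lem-profile} gives inductiveness. The new diagram uses the
same layers and the same last level as $M_\ell$, so it is canonical and
has the same width. Its layers and profiles satisfy
$\delta_t=\delta_{t+d}$ and $\pi_t=\pi_{t+d}$ for
$t\in[\ell/4,3\ell/4+n]$. This interval contains
$[(\ell+n)/4,3(\ell+n)/4]$, which gives the last two claims.
\end{proof}

Extrapolation is thus always safe. For preciseness, we compare two thin
instances and extrapolate each of them to the length of the other. Let
\[
\Delta(K)=\bigl(9N(K)^5\bigr)!\,.
\]

\begin{lemma}
\label{lem-precise}
Let $\Delta=\Delta(K)$ and $\ell\ge100\Delta$. If $M_\ell$ and
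$M_{\ell+\Delta}$ are both $K$-thin, then
$M_{\ell+\Delta}=M_\ell^{+\Delta}$ for every period $d\le3N(K)^2$ of
$M_\ell$.
\end{lemma}

\begin{proof}
Let $N=N(K)$. By Proposition~\ref{prop-period}, $M_{\ell+\Delta}$ has a
period $d'\le3N^2$. Put $r=\Delta/(dd')$. By the choice of $\Delta$, the
number $r$ is a positive multiple of every integer from $1$ to $N$.

The interval $[0.3\ell,0.4\ell]$ contains more than
$\ell/100+(\ell+\Delta)/100$ integers. So it contains a level $t$ whose
width is at most $K$ in both diagrams. The interval $[t,t+2\Delta]$ lies
in the periodic range of both. We can therefore write
\[
M_\ell=H\,X^{r}\,Z, \qquad M_{\ell+\Delta}=H'\,Y^{2r}\,Z',
\]
where $H$ and $H'$ have $t$ layers, $X$ and $Y$ have $dd'$ layers, and
$Z$ and $Z'$ have $\ell-t-\Delta$ layers. Each of $X$ and $Y$ returns to
the profile with which it is entered. By Lemma~\ref{lem-profile}, the
sets
\[
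U_j=L(H\,X^j\,Z) \qquad\text{and}\qquad V_j=L(H'\,Y^j\,Z')
\]
are inductive for every $j\ge0$. Their words have the same length. Since
$U_r=R_\ell$ and $V_{2r}=R_{\ell+\Delta}$ are least inductive sets,
\begin{equation}
\label{eq-sandwich}
U_r\subseteq V_r \qquad\text{and}\qquad V_{2r}\subseteq U_{2r}.
\end{equation}

Let $P_j\subseteq[K]\times[K]$ be the set of pairs of states that a
common word reaches at the end of $HX^j$ and at the end of $H'Y^j$. We
have $U_j\subseteq V_j$ if and only if, for each $(p,p')\in P_j$, every
word that $Z$ accepts from $p$ is accepted by $Z'$ from $p'$. So this
inclusion depends only on $P_j$.

The set $P_{j+1}$ is a fixed function of $P_j$, and there are at most
$2^{K^2}\le N$ possible sets. The sequence $(P_j)$ is therefore periodic
from $j=N$ on, with a period at most $N$. Hence $P_r=P_{2r}$. The first
inclusion of~\eqref{eq-sandwich} now gives $U_{2r}\subseteq V_{2r}$, and
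the second gives $U_{2r}=V_{2r}$. This says that $M_\ell^{+\Delta}$ and
$M_{\ell+\Delta}$ accept the same set. Both are canonical, so they are
equal.
\end{proof}

\begin{corollary}
\label{cor-precise}
Let $\Delta=\Delta(K)$ and $\ell\ge100\Delta$. If $M_{\ell+j\Delta}$ is
$K$-thin for all $j\ge0$, then $M_\ell$ has a period $d\le3N(K)^2$, and
for any such period $M_{\ell+j\Delta}=M_\ell^{+j\Delta}$ for all $j\ge0$.
\end{corollary}

\begin{proof}
The period exists by Proposition~\ref{prop-period}. We use induction on
$j$. If $M_{\ell+j\Delta}=M_\ell^{+j\Delta}$, then this diagram has
period $d$ by Proposition~\ref{prop-safe}. Lemma~\ref{lem-precise} then
gives
$M_{\ell+(j+1)\Delta}=(M_\ell^{+j\Delta})^{+\Delta}=M_\ell^{+(j+1)\Delta}$.
\end{proof}

\section{The Threshold}
\label{sec-threshold}

\subsection{Characterizing Regularity}

Lemma~\ref{lem-precise} involves only two instances. We may therefore let
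$K$ grow with the length.

\begin{proposition}
\label{prop-gap}
There is a constant $\gamma>0$, depending only on $|Q_A|+|Q_T|$, with the
following property. If $s(\ell)\le\gamma\,\ell\sqrt{\log\log\ell}$ for
all sufficiently large $\ell$, then the diagrams $M_\ell$ have bounded
width.
\end{proposition}

\begin{proof}
There is a constant $c'$, depending only on $c$, such that
$\log\log(101\Delta(K))\le c'K^2$ for all $K\ge1$. Put
$\gamma=1/(200\sqrt{c'})$.

Let $m$ be large, and let $K=\lfloor\sqrt{(\log\log m)/c'}\rfloor$ and
$\Delta=\Delta(K)$. Then $m\ge101\Delta$. So $\ell=m-\Delta$ is at least
$100\Delta$, and also at least $m/2$. Moreover
$K\ge\frac12\sqrt{(\log\log m)/c'}$, which gives
$\gamma\sqrt{\log\log m}\le K/100$. Hence $s(m)\le Km/100$ and
$s(\ell)\le K\ell/100$, and both $M_m$ and $M_\ell$ are $K$-thin.

By Proposition~\ref{prop-period} and Lemma~\ref{lem-precise},
$M_m=M_\ell^{+\Delta}$, and this diagram has the same width as $M_\ell$.
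So every sufficiently long instance has the same width as a shorter one.
The widths are therefore bounded.
\end{proof}

Our main result follows.

\begin{theorem}
\label{thm-main}
For every system, the following are equivalent.
\begin{enumerate}
\item The reachability set $R$ is regular.
\item The diagrams $M_\ell$ have bounded width.
\item $s(\ell)=O(\ell)$.
\item $s(\ell)=o(\ell\sqrt{\log\log\ell})$.
\item The sets $R_\ell$ are accepted by nondeterministic automata with
  $O(\ell)$ states.
\item There is $\Delta\ge1$ such that every sufficiently long $M_\ell$
  has a period that divides $\Delta$ and for which
  $M_{\ell+j\Delta}=M_\ell^{+j\Delta}$ for all $j\ge0$.
\end{enumerate}
If they fail, then $s(\ell)>\gamma\,\ell\sqrt{\log\log\ell}$ for
infinitely many $\ell$, with $\gamma$ as in Proposition~\ref{prop-gap}.
\end{theorem}

\begin{proof}
A complete deterministic automaton for $R$, unrolled $\ell$ times, is a
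diagram for $R_\ell$. So (1) implies (2). Clearly (2) implies (3), and
(3) implies both (4) and (5). Proposition~\ref{prop-gap} shows that (4)
implies (2), and it gives the last sentence of the theorem.

Assume (5), with at most $C\ell$ states for some integer $C\ge1$. Remove
the states that lie on no accepting run. All accepted words have length
$\ell$, so each remaining state is reached by words of one length only.
For all but at most $\ell/100$ values of $i$, at most $100C$ states are
reached by words of length $i$. A residual $u^{-1}R_\ell$ is determined
by the set of states that $u$ reaches. Hence $M_\ell$ is $2^{100C}$-thin,
and Corollary~\ref{cor-precise} gives (6).

Assume (6), and let $\ell$ be large. Attach to a level
$t\in[\ell/4,3\ell/4]$ of $M_\ell$ a loop made of $\Delta/d$ copies of
the increment, where $d$ is the period. The resulting nondeterministic
automaton accepts
$\bigcup_{j\ge0}L(M_\ell^{+j\Delta})=\bigcup_{j\ge0}R_{\ell+j\Delta}$.
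The set $R$ is the union of a finite set and of $\Delta$ such languages,
which proves (1).
\end{proof}

By Remark~\ref{rem-closure}, the theorem also characterizes the
length-preserving transducers whose closure $T^*$ is regular.

\subsection{An Extrapolation Algorithm}

Given $K$, let $\Delta=\Delta(K)$ and compute $M_\ell$ for all
$\ell<101\Delta$. Suppose that the diagrams with $\ell\ge100\Delta$ are
all $K$-thin. Find a period at most $3N(K)^2$ in each of them, and attach
a loop of $\Delta$ layers as in the proof above. Let $E_K$ be the union
of these automata and of the shorter diagrams. If one of the diagrams is
not $K$-thin, $E_K$ is undefined.

\begin{corollary}
\label{cor-algorithm}
\leavevmode
\begin{enumerate}
\item Whenever $E_K$ is defined, $R\subseteq L(E_K)$.
\item If $s(\ell)\le C\ell$ for all $\ell\ge1$, then $E_K$ is defined and
  $L(E_K)=R$ for every $K\ge100C$. So $R$ is computable from the system
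  and $C$.
\item There is a procedure that never gives a wrong answer to the safety
  problem, and that terminates on every system with
  $s(\ell)=o(\ell\sqrt{\log\log\ell})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Proposition~\ref{prop-safe}, and part (2) from
Corollary~\ref{cor-precise}. For (3), try $K=1,2,\dots$ in turn. Answer
``unsafe'' if a computed instance contains a bad configuration, and
``safe'' if $E_K$ is defined and accepts none. Under the hypothesis,
Theorem~\ref{thm-main} provides a constant $C$ as in (2), so one of these
two events occurs.
\end{proof}

\section{Optimality}
\label{sec-optimal}

In this section, words are made of several parallel tracks, and positions
are numbered from $0$ to $\ell-1$. A \emph{token} is a mark on one
position of a track of its own. Each transition rule below can be written
in monadic second-order logic over a pair of words, and is therefore
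given by a transducer.

We use two bounds on widths. The width of a union of two sets is at most
the product of their widths. If the sets are told apart by the first
letter of their words, it is at most the sum. We store a \emph{mode} in
the first letter for this purpose.

\subsection{Hiding Completed Computations}

A \emph{label} $\lambda$ is a nonempty binary word with exactly one
underlined letter. Labels are ordered by length and then
lexicographically. A \emph{configuration} of length $\ell$ has a label
track, which holds a label of length less than $\ell$ padded with blanks,
and some work tracks, whose content is arbitrary. We write
$\start(\lambda)$ for the configuration with label $\lambda$ and blank
work tracks.

\begin{definition}
A \emph{test} consists of a transducer that preserves the label track,
and of a regular set of \emph{successful} configurations. Let
$X_{\ell,\lambda}$ be the set of configurations of length $\ell$ that
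this transducer reaches from $\start(\lambda)$ in any number of steps.
The label $\lambda$ \emph{passes} at length $\ell$ if $X_{\ell,\lambda}$
contains a successful configuration. Otherwise it \emph{fails}.
\end{definition}

\begin{lemma}
\label{lem-hide}
From a test one can build a system with the following properties, for
every $\ell\ge2$.
\begin{enumerate}
\item If all labels of length less than $\ell$ pass, then $R_\ell$ is the
  set of all configurations of length $\ell$, and its width is $O(1)$.
\item Otherwise, let $\lambda^*$ be the first label that fails. Then
  $R_\ell$ consists of $X_{\ell,\lambda^*}$ and of all configurations
  with a label smaller than $\lambda^*$. Its width is at most a constant
  times the width of $X_{\ell,\lambda^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The system starts from $\start(\lambda)$, where $\lambda$ is the first
label. It has the transitions of the test. In addition, from a successful
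configuration it can move to \emph{any} configuration with the same
label. It can also move to $\start(\lambda')$, where $\lambda'$ is the
next label, if this label has length less than $\ell$.

By induction on the labels, all the configurations listed in the
statement are reachable. They form a closed set. Indeed, a transition
from a label smaller than $\lambda^*$ leads to such a label or to
$\start(\lambda^*)$, and no configuration of $X_{\ell,\lambda^*}$ is
successful.

The order on labels is recognized by a fixed automaton. Fixing one of its
two inputs to $\lambda^*$ gives a diagram of constant width for the
configurations with a smaller label. The set of all configurations also
has constant width. The bounds follow.
\end{proof}

Only the first failing test thus contributes to the width, however many
tests precede it. A first consequence is that the constant $C$ cannot be
omitted from the input in Corollary~\ref{cor-algorithm}(2).

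\begin{proposition}
\label{prop-noncomputable}
No algorithm computes an automaton for $R$ from every system with
$s(\ell)=O(\ell)$.
\end{proposition}

\begin{proof}
Given a deterministic Turing machine with a one-way infinite tape, let
the test simulate at most $|\lambda|$ steps of it on the empty input,
using a token as a clock. The test succeeds if the machine has not halted
by then. Apply Lemma~\ref{lem-hide}. If the machine never halts, $R$ is
the set of all configurations. If it halts, then for all large $\ell$ the
label $\lambda^*$ exists and is the same, and $X_{\ell,\lambda^*}$ has a
bounded number of words. The widths are bounded in both cases, and an
automaton for $R$ would tell the cases apart.
\end{proof}

\subsection{Counting with Small Width}

A label has three parameters: its length $n$, the rank $k\in[n]$ of its
underlined letter, and its binary value $m$, with $0\le m<2^n$. We call
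the label \emph{proper} if $n=k(k+1)$. The next test carries an $n$-bit
counter along the word. The direct way to copy a bit over a distance $n$
uses two tokens at that distance, which costs width $n$. We check the
distance modulo $k$ and modulo $k+1$ at different times instead.

\begin{lemma}
\label{lem-count}
There is a test with the following properties, for every label of length
$n<\ell$. A label that is not proper passes. A proper label passes if and
only if $m+1$ divides $\lfloor(\ell-1)/n\rfloor$. The width of
$X_{\ell,\lambda}$ is $O(k)$.
\end{lemma}

\begin{proof}
The test has three stages and a constant number of modes. It is enough to
bound the width in each mode.

\emph{Stage 1: rulers.} For $h=k$ and then for $h=k+1$, we mark the
multiples of $h$ on a track of their own. We mark position $0$, place
tokens at positions $0$ and $h$, and move them to the right together. On
leaving a position, the front token marks it if the rear token is on a
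mark. This ends when the front token leaves the word, or at once if
$h=\ell$.

There is one configuration for each position of the front token. Fix a
level $t$. The configurations with both tokens at positions at least $t$
share their prefix of length $t$. Those with both tokens at positions
less than $t$ give one and the same residual. At most $h$ configurations
remain. The width is therefore $O(k)$.

\emph{Stage 2: blocks.} The positions that carry both marks are the
multiples of $k(k+1)$. If $n$ is not the least positive such position,
the label is not proper, and the test stops with success.

Otherwise these positions cut the word into \emph{blocks} of length $n$,
numbered from $1$. Let $z=z_0z_1\cdots$ be the infinite word over
$\{0,1\}^2$ whose block $b$ holds, in binary, the numbers $m$ and
$b\bmod(m+1)$. Each block of $z$ is the image of the previous one by a
fixed length-preserving transducer $g$, which maps $(m,e)$ to $(m,e+1)$
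if $e<m$, and to $(m,0)$ otherwise. In one transition, the test writes
the first block of $z$, namely $g(m,0)$, on a work track. It then enters
the mode \emph{idle}.

\emph{Stage 3: copying.} Let $i\ge n$ be the length of the prefix written
so far. To write the letter at position $i$, the test uses two tokens at
positions $x,y\in\{0,\dots,i\}$. It has a mode \emph{out}, in which we
set $h=k$, and modes $\mathit{back}_a$ for $a\in\{0,1\}^2$, in which we
set $h=k+1$. The rules are as follows.
\begin{enumerate}
\item[(a)] In mode \emph{idle}, if $i<\ell$, enter mode \emph{out} with
  $x=i$ and $y=0$.
\item[(b)] In modes \emph{out} and $\mathit{back}_a$, both tokens may
  move together by one position, to the left or to the right. A token on
  a multiple of $h$ may also jump alone to any multiple of $h$. The
  tokens must stay in $\{0,\dots,i\}$.
\item[(c)] In mode \emph{out}, suppose that $y=0$ and that $x$ is in the
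  block just before the block of position $i$. Then the test may enter
  mode $\mathit{back}_a$, where $a$ is the letter that $g$ outputs at
  position $x$ when applied to the block of $x$.
\item[(d)] In mode $\mathit{back}_a$, if $x=i$ and $y=0$, the test may
  write $a$ at position $i$, remove the tokens, and enter mode
  \emph{idle}.
\end{enumerate}

The moves (b) are reversible and preserve $x-y$ modulo $h$. We claim that
they connect any two pairs with the same difference modulo $h$. It
suffices to lead every pair to one of the form $(e,0)$ with $0\le e<h$.
Move both tokens to the left until one is at $0$. Let the other be at
$qh+e$, with $0\le e<h$. Make the first token jump to $qh$, and move both
to the left by $qh$. We obtain $(e,0)$ or $(0,e)$. In the second case, if
$e>0$, make $x$ jump to $h$, which is allowed since $h\le n\le i$. Moving
both tokens to the left by $e$ then gives $(h-e,0)$.

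Suppose that the written prefix is $z_0\cdots z_{i-1}$, with $i<\ell$. By
the claim, the reachable token positions are exactly the following.
\begin{itemize}
\item In mode \emph{out}, those with $x-y\equiv i\pmod k$.
\item In mode $\mathit{back}_a$, those with $x-y\equiv j\pmod{k+1}$ for
  some position $j$ that lies in the block before the block of $i$ and
  satisfies $j\equiv i\pmod k$ and $z_{j+n}=a$.
\end{itemize}
Rule (d) can thus be applied if and only if such a position $j$ also
satisfies $j\equiv i\pmod{k+1}$. This means that $j\equiv i\pmod n$, that
is, $j=i-n$ and $a=z_i$. So the test can write $z_i$ and no other letter.
By induction, the written prefix is always a prefix of $z$, and every
length $i$ from $n$ to $\ell$ is attained.

A configuration in mode \emph{idle} with $i=\ell$ is declared successful
if the counter is zero in the block that ends just before the last doubly
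marked position. This is block number $\lfloor(\ell-1)/n\rfloor$, so the
test succeeds exactly when required.

Finally, we describe a diagram for the configurations of Stage 3. The
label, the rulers and $z$ are fixed words, so each layer can check its
own letter against them without any memory. The diagram remembers the
mode, which tokens it has seen, whether the written prefix has ended, and
whether it has found an error. It also remembers, modulo $h$, the
contribution to $x-y$ of the tokens seen so far. On reading the first
unwritten position $i$ in a mode with tokens, it checks that both tokens
have been seen and that the condition above holds. For fixed $\lambda$,
this condition depends only on $i$, on the mode, and on $x-y$ modulo $h$.
It can therefore be built into the layer that reads position $i$. The
diagram has width $O(k)$.
\end{proof}

\subsection{Systems at the Threshold}

\begin{theorem}
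\label{thm-optimal}
There is a system whose reachability set is not regular and whose
diagrams $M_\ell$ have width $O(\sqrt{\log\log\ell})$, and hence size
$O(\ell\sqrt{\log\log\ell})$. Moreover, no algorithm solves the safety
problem for all systems that satisfy this bound.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be a deterministic Turing machine. Add to the test of
Lemma~\ref{lem-count} a second branch from $\start(\lambda)$, with a mode
of its own. This branch simulates at most $k$ steps of $\mathcal M$ on
the empty input, and succeeds if $\mathcal M$ halts. It adds $O(k)$ words
to $X_{\ell,\lambda}$, so the width remains $O(k)$. We consider the
system given by Lemma~\ref{lem-hide}, restricted to the lengths
$\ell\ge8$.

\emph{Width.} Given $\ell$, let $k_0\ge2$ be the least integer such that
$n_0=k_0(k_0+1)$ satisfies $2^{2^{n_0}}>\ell$. Then
$k_0=O(\sqrt{\log\log\ell})$ and $n_0<\ell-1$. We use the inequality
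$\lcm(1,\dots,x)\ge2^x$, which holds for all integers
$x\ge7$~\cite{Nair82}. It gives
\[
1\le\lfloor(\ell-1)/n_0\rfloor<\lcm(1,\dots,2^{n_0}).
\]
So there is $m<2^{n_0}$ such that $m+1$ does not divide
$\lfloor(\ell-1)/n_0\rfloor$.

If $\mathcal M$ does not halt within $k_0$ steps, the proper label of
length $n_0$ and value $m$ fails. The first failing label is then proper
and has length at most $n_0$, so it has $k\le k_0$. If $\mathcal M$ halts
within $k_0$ steps, all labels with $k\ge k_0$ pass. In both cases,
Lemma~\ref{lem-hide} shows that $M_\ell$ has width $O(k_0)$.

\emph{Long labels are reached.} Given $t\ge1$, choose $\ell\ge8$ such
that $\ell-1$ is a multiple of $n\cdot(2^n)!$ for every $n\le t$. At this
length, all labels of length at most $t$ pass.

\emph{Nonregularity.} Take for $\mathcal M$ a machine that never halts.
The labels that occur in $R$ are arbitrarily long, but those that occur
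in $R_\ell$ have length $O(\log\log\ell)$. If $R$ were regular, so would
be its projection on the label track. Pumping inside a long label would
then give infinitely many reachable configurations with the same number
of blanks on that track, which contradicts the bound on the labels.

\emph{Undecidability.} Call a configuration of length $\ell$ bad if its
label has length $\ell-1$. This is a regular condition. If $\mathcal M$
never halts, the labels in $R_\ell$ have length at most $n_0<\ell-1$, and
the system is safe. Suppose that $\mathcal M$ halts within $k_1\ge1$
steps. Choose $\ell$ as above for $t=k_1(k_1+1)$. At this length, the
labels that are not proper pass, the proper labels with $k\le k_1$ pass
by divisibility, and the other proper labels pass by the second branch.
All configurations of length $\ell$ are then reachable, including bad
ones.
\end{proof}

\section{Open Systems and Infinite Words}
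\label{sec-extensions}

\subsection{Reachability Games}

An open system is modeled by a game between a controller and its
environment. A \emph{regular reachability game} consists of a
length-preserving transducer $T$ for the moves, an automaton $B$ for the
configurations in which the controller moves, and an automaton $A$ for
the target. Call a set \emph{closed} if it contains the target, every
configuration of the controller that has a successor in the set, and
every other configuration that has all its successors in the set. The
\emph{winning region} $W$ is the least closed set.

\begin{theorem}
\label{thm-games}
The winning region $W$ of a regular reachability game is regular if and
only if the canonical diagrams of $W\cap\Sigma^\ell$ have size $O(\ell)$.
\end{theorem}

\begin{proof}
Redefine the profile of level $i$ of a diagram $D$ as its width together
with the set of tuples
\[
\bigl(D[u],\ A[u],\ B[u],\
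\{(q,D[u'])\mid u'\in\Sigma^i,\ q\in T[u,u']\}\bigr),
\qquad u\in\Sigma^i.
\]
The tuple of $ua$ is determined by the tuple of $u$, the letter $a$ and
the next layer. At the last level, the tuple of $u$ and the set $F$
determine whether $u$ is in $L(D)$, whether it is in the target, who
moves from it, and whether some or all of its successors are in $L(D)$.
Hence Lemma~\ref{lem-profile} holds with ``closed'' (within
$\Sigma^\ell$) in place of ``inductive''.

Let $N(K)\ge2^{K^2}$ be a bound on the number of the new types of width
at most $K$. Apart from Lemma~\ref{lem-profile},
Sections~\ref{sec-increment} and~\ref{sec-precise} use only such a bound
and the fact that each instance is the least inductive set. So
Corollary~\ref{cor-precise} holds for $W$. Diagrams of linear size are
$K$-thin for a fixed $K$, and regularity follows as in the last step of
the proof of Theorem~\ref{thm-main}. The converse is immediate.
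\end{proof}

\subsection{Infinite Words}

Now let $A$ and $T$ be B\"uchi automata, so that
$R=T^*(L(A))\subseteq\Sigma^\omega$. There is a single instance, with
infinitely many levels. Let $w_i$ be the number of residuals $u^{-1}R$
with $|u|=i$. We number them as before, write $D[u]$ for the number of
$u^{-1}R$, and use the profiles of Definition~\ref{def-profile}.

\begin{theorem}
\label{thm-omega}
Either $R$ has finitely many residuals, or for every $K$ at most
$2^{cK^2}$ levels satisfy $w_i\le K$. In the second case $w_i$ tends to
infinity, and $\sum_{i<\ell}w_i=\Omega(\ell\sqrt{\log\ell})$.
\end{theorem}

\begin{proof}
Let $A_q$ and $T_q$ denote the automata with $q$ as their only initial
state. Fix a level $i$ and sets
$V_1,\dots,V_{w_i}\subseteq\Sigma^\omega$. B\"uchi acceptance does not
depend on a finite prefix of the run. So the set
$\bigcup_{u\in\Sigma^i}uV_{D[u]}$ contains $L(A)$ and is closed under $T$
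if and only if
\[
L(A_q)\subseteq V_p \ \text{ for all } (q,p)\in\alpha_i,
\qquad
T_q(V_p)\subseteq V_{p'} \ \text{ for all } (p,q,p')\in\beta_i.
\]
Since $R$ is the least set with these two properties, the residuals of
level $i$ form the least solution of these inclusions. They are therefore
determined by the profile $\pi_i$.

If two levels $i<j$ have the same profile, they have the same residuals.
So do the levels $i+t$ and $j+t$ for all $t$, and $R$ has finitely many
residuals. Otherwise all profiles are distinct, and at most $2^{cK^2}$ of
them have width at most $K$. For the last claim, take
$K=\lfloor\sqrt{\log(\ell/2)/c}\rfloor$. At least half of the first
$\ell$ levels then have width greater than $K$.
\end{proof}

The $\omega$-regular framework of~\cite{LW10} represents sets by
deterministic weak B\"uchi automata. By results of Staiger and
Wagner~\cite{SW74,Sta83}, a subset of $\Sigma^\omega$ is accepted by such
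an automaton if and only if it has finitely many residuals and is both
$F_\sigma$ and $G_\delta$ in the product topology. We obtain the
following criterion.

\begin{corollary}
The set $R$ is accepted by a deterministic weak B\"uchi automaton if and
only if it is both $F_\sigma$ and $G_\delta$, and
$\liminf_i w_i<\infty$.
\end{corollary}

The topological condition cannot be dropped. If $L(A)=\{0^\omega\}$ and
$T$ changes one letter, then $R=\{0,1\}^*0^\omega$. This set has a single
residual but is not $G_\delta$.

\section{A Brief Comparison with Other Works}
\label{sec-comparison}

The extrapolation techniques of~\cite{Tou01,BLW03,LW10} work on the
powers of a transducer. We take from them the notions of increment,
safety and preciseness, but apply these to instances. Our results do not
say that the procedure of~\cite{LW10} terminates. Generalizing from a
finite instance is also the principle of invisible
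invariants~\cite{PRZ01}, where the generalization is a guess that must be
checked.

The usual guarantees of regularity are sufficient conditions on the
transducer, such as bounded local depth~\cite{JN00}; see~\cite{LR20} for
an overview. Other results take regularity as a hypothesis. The learning
algorithms of~\cite{HV05,CHLR17} explore finite instances and terminate
when the reachability set is regular. In particular, it was known that
safety is decidable under that hypothesis. Regular closures are likewise
assumed in~\cite{TL10,EK25}. Theorem~\ref{thm-main} says, in terms of the
instances alone, when a length-preserving system meets these hypotheses,
and Theorem~\ref{thm-optimal} shows where decidability ends.
Proposition~\ref{prop-noncomputable} is in the spirit of the
undecidability results of~\cite{TL10} on checking a candidate closure.

The closest technical work is that of de Melo and de Oliveira
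Oliveira~\cite{MO21}. They treat diagrams of a fixed width as words over
an alphabet of layers, and manipulate them with finite automata. In
regular abstraction frameworks~\cite{ERW22,HL24,CEKW24}, the intersection
of all the inductive sets in a regular family of constraints is regular.
Combining these two ideas gives the implication from bounded width to
regularity, although we have not seen it stated. That argument needs a
bound on every level, which a bound on the size does not provide. To our
knowledge, the rigidity of segments, the characterization by size, and
the threshold with its matching construction are new.

Gap theorems of a similar form are classical for Turing machines.
Deterministic one-tape machines that run in time $o(n\log n)$ accept only
regular languages~\cite{Hen65,Tra64,Har68}, and so do machines that work
in space $o(\log\log n)$~\cite{SHL65}. Our exchange of segments descends
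from the crossing-sequence arguments used there. The difference is that
we bound no resource of the computations, which may be exponentially long
and cross every position at each step. We bound only the representation
of their result, and minimality replaces the cutting and pasting of runs.
The step from few segments to periodicity goes back to Morse and
Hedlund~\cite{MH38}. The search for a small number that does not divide
the length comes from Alt and Mehlhorn~\cite{AM75}.

\section{Conclusion and Future Work}
\label{sec-conclusion}

For length-preserving systems, we have shown that regularity of the
reachability set, linear size of the instances, and growth by increments
are one and the same property. It already follows from the bound
$s(\ell)=o(\ell\sqrt{\log\log\ell})$, and not from the bound
$s(\ell)=O(\ell\sqrt{\log\log\ell})$.

Several questions remain. Our matching construction is for $T^*(A)$. The
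closures $T^*$ are special reachability sets, and their threshold may be
higher. We have not determined the thresholds for games or for infinite
words. We also do not know whether bounded width at the middle level of
every instance is enough for regularity. Finally, the cutoff $\Delta(K)$
is far too large to be used directly. On the other hand, repeating the
segment between any two levels with equal profiles is safe, and such
levels are easy to find in a computed instance. It would be interesting
to see how early they appear in practice.

\end{document}
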